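# Projective simulation with forgetting: Gibbs laws and generalization with few clips

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projective simulation (PS) agent generalizes by sending a reinforced random walk through intermediate wildcard clips. We ask what such a multilayer network learns, and whether its exponential size can be avoided within PS.

First, consider any finite network and any fixed finite episodic task in which no clip is excited twice per episode. We run the standard update with damping $\gamma$ and the shifted reward $1+\beta\gamma R$. As $\gamma\to0$, the long-run law of the policy tends to an explicit Gibbs distribution. For large $\beta$ the agent therefore comes arbitrarily close to the best policy that its network can represent.

Second, if the agent forgets by deleting whole episodes at random, a Gibbs law holds exactly and no shift is needed. For this agent we bound the time needed to exploit any advantageous edge.

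Third, we use this bound to build a wildcard network that creates and deletes its own clips. Suppose that percepts are i.i.d., with $K$ categories of at most $q$ values, that there are $n$ actions, and that optimal behavior is described by $s$ rules, each fixing at most $k$ categories. Rewards may be noisy. The agent becomes $\varepsilon$-optimal on average with $\mathrm{poly}(s/\varepsilon)(k\log Kq+\log n)$ clips in expectation, after $\mathrm{poly}(s/\varepsilon)\,\tilde O(n(Kq)^k)$ episodes. No agent with polylogarithmic memory achieves a smaller power of $K$.

## Introduction

Generalizing involves discarding hypotheses as well as forming them. A novice driver may suspect that the height of a traffic light matters, or its shape, or its color. An experienced driver has kept the last idea and forgotten the others. Forgetting frees memory, and it also lets the driver give up a habit that works only moderately well.

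One would like an agent that generalizes to have four properties:

- (a) *Accuracy:* it does not settle on an inferior policy.
- (b) *Economy:* it stores few of the exponentially many possible abstractions.
- (c) *Speed:* it finds simple abstractions quickly.
- (d) *Homogeneity:* all of this follows from its basic learning rule, without an external classifier.

In projective simulation [1], memory is a network of clips, decisions are random walks on this network, and rewarded walks are reinforced. Melnikov, Makmal, Dunjko and Briegel [2] gave PS a homogeneous generalization mechanism based on *wildcard clips*, a notion taken from classifier systems [3]. They analyzed it in a task with one relevant category. Their network can grow exponentially with the number of categories. They posed the problem of controlling this growth without losing homogeneity, and suggested clip deletion as a possible route.

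Convergence of PS to an optimal policy was later proved by Boyajian et al. [4] for a two-layer variant with normalized weights, in Markov decision processes with discount factor at most $1/3$. Intermediate clips raise a different difficulty. Many percepts share them, so the expected reward can have local maxima. Without forgetting, even a three-layer network can converge to a suboptimal policy with positive probability, as Hu, Skyrms and Tarrès proved for signaling games [5]. Simulations of such games indicate that forgetting helps [6].

Here we show that forgetting acts as a temperature, with expected reward as negative energy. Theorem 1 establishes this for the standard damped update, with shifted rewards and weak damping, whenever no clip is excited twice in an episode. This gives property (a), relative to the policies that the network can represent, and it covers hidden states and delayed rewards. Theorems 2 and 3 treat forgetting by deletion. They lead to Theorem 4, in which one PS agent has all four properties on tasks whose optimal behavior is described by a few short wildcard rules.

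Several ideas come from elsewhere. The limit in Theorem 1 has the form of Wright's distribution in population genetics [7], and diffusion limits for slow learning are classical [8]. The additional difficulty here is that the chain is not reversible and each clip learns at a rate that depends on the other clips and can degenerate. Theorem 2 adapts the detailed-balance calculation of Watkins and Buttkewitz [9] and of Lember and Watkins [10], who study the equilibrium of evolutionary models. Urns whose balls have random lifetimes were studied by Xu and Yun [11]. Theorem 3 starts from the free-energy method of Holley [12]. Our treatment of rules that do not match the percept resembles that of "specialists" in online learning [13].

## Results

We first describe the model and determine the long-run behavior of the damped agent, which we then apply to the network of Ref. [2]. Next we introduce forgetting by deletion and analyze its learning time. We end with generalization over many categories.

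### The PS model

Each clip $c$ has a set $E_c$ of $d_c\ge2$ outgoing edges, and $E$ denotes the set of all edges. An edge $e\in E_c$ has weight $h_e>0$ and is taken with probability
$$p_e=h_e/H_c,\qquad H_c=\sum_{e\in E_c}h_e .$$
We call $p=(p_e)_{e\in E}$ the *policy*, and write $p_c$ for its restriction to $E_c$.

A network together with a task is described by a finite rooted tree, which is traversed afresh in every episode. An internal node is either a chance node, with fixed positive transition probabilities, or is labeled by a clip $c$ and has one child for each edge in $E_c$. Many nodes may carry the same label, and every clip occurs in the tree. Each leaf $z$ carries a reward $R(z)\in\{0,1\}$. A reward in $[0,1]$ can be brought to this form by a final coin toss.

This description includes contextual bandits and partially observable tasks of finite horizon. Percepts and environmental transitions are chance moves.

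Let $N_e(z)$ and $N_c(z)$ count the uses of $e$ and of $c$ on the way to $z$. Let $D$ be the maximal number of hops in an episode. For a fixed policy,
$$P_p(z)=\mu(z)\prod_e p_e^{N_e(z)},\qquad V(p)=\sum_zR(z)P_p(z),\qquad V^*=\max_pV(p),$$
where $\mu(z)$ is the product of the chance probabilities. After each episode the standard PS rule sets
$$h_e'=h_e-\gamma(h_e-1)+\lambda N_e, \tag{1}$$
starting from $h_e=1$. For immediate rewards this is the rule of Ref. [2]. For delayed rewards it corresponds to glow that lasts for one episode, with one update at the end.

### Damping and global optimality

We supply the reward in the shifted form $\lambda=1+\beta\gamma R$, which leaves the ranking of policies unchanged. For $\beta\ge1$, put
$$\varepsilon_\beta=\frac{1+|E|\ln(D\beta)}{\beta}.$$

**Theorem 1.** *Suppose that no clip is excited twice in an episode. Fix $\beta\ge1$ and use Eq. (1) with $\lambda=1+\beta\gamma R$. As $\gamma\to0$, the law of $p$ under any stationary distribution converges weakly to*
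$$G_\beta(dp)\ \propto\ \exp\big(2\beta V(p)\big)\prod_{e\in E}p_e\;dp .$$
*Moreover, for every $\varepsilon>0$ and all sufficiently small $\gamma$ (depending on the tree, $\beta$ and $\varepsilon$), almost surely*
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}R_t\ \ge\ V^*-\varepsilon_\beta-\varepsilon .$$

*Proof.* Take $\gamma\le1/(2\beta)$. Then $h$ is a Feller chain on the compact set $[1,1+2/\gamma]^E$, and $\gamma H_c\le3d_c$. In Steps 1–4 the chain is stationary.

Let $m_c(p)$ be the probability that $c$ is excited. Since $c$ occurs at most once on each path, $m_c$ does not depend on $p_c$. Let $Q$ be the block-diagonal matrix whose block $Q_c$ has entries $p_e(\delta_{ee'}-p_{e'})$, for $e,e'\in E_c$.

*Step 1: increments.* For $e\in E_c$ put $\xi_e=N_e-p_eN_c$. Equation (1) gives
$$p_e'-p_e=\frac{\gamma(1-d_cp_e)+\lambda\xi_e}{H_c'},\qquad H_c'=(1-\gamma)H_c+\gamma d_c+\lambda N_c .$$
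Each $\xi_e$ is a sum of martingale increments along the episode, and only one clip moves at a time. Hence $\mathbb E\xi_e=0$ and $\mathbb E\xi_e\xi_{e'}=m_cQ_{ee'}$. Since $p_e\partial_eV=\mathbb E[RN_e]$, we also have $\mathbb E[R\xi_e]=(Q\nabla V)_e$.

Suppose that $\gamma H_c\ge\kappa>0$ for all $c$. If $\xi_e\neq0$ then $N_c=1$, so
$$\frac{\lambda}{H_c'}=\frac{1+\beta\gamma R}{(1-\gamma)H_c+\gamma d_c+1}+O(\gamma^3).$$
The denominator on the right is determined by $h$. It follows that $\Delta p=p'-p$ is $O(\gamma)$ and that, conditionally on $h$,
$$\mathbb E\Delta p_e=\frac{\gamma}{H_c}\big[1-d_cp_e+\beta(Q\nabla V)_e\big]+O(\gamma^3),\qquad
\mathbb E\Delta p_e\Delta p_{e'}=\frac{m_cQ_{ee'}}{H_c^2}+O(\gamma^3). \tag{2}$$
The implied constants depend only on $\kappa$, $\beta$ and the tree.

*Step 2: repulsion from the boundary.* Fix $e\in E_c$, drop the indices, and define
$$U=\ln\frac{H}{h-\frac12}\ \ge0 .$$
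If $\gamma H\ge\kappa$, concavity of the logarithm gives
$$\mathbb E\ln H'\le\ln H+\ln(1-\gamma)+m/H+C\gamma^2 .$$
The damped weight $\tilde h=(1-\gamma)h+\gamma$ satisfies $\tilde h\le h$ and $\tilde h-\frac12=(1-\gamma)(h-\frac12)+\frac\gamma2$. We also have $\lambda\ge1$, $\mathbb EN_e=mh/H$, and $\ln\frac{x+1/2}{x-1/2}\ge\frac1x$ for $x\ge1$. Therefore
$$\mathbb E\ln(h'-\tfrac12)\ge\ln(h-\tfrac12)+\ln(1-\gamma)+\frac{\gamma}{4(h-\frac12)}+\frac mH .$$
On subtracting, the terms $m/H$ cancel. Using $\gamma H\le3d$, we obtain
$$\mathbb EU'-U\le\gamma^2\Big(C-\frac{\exp U}{12d}\Big)\qquad\text{whenever }\gamma H\ge\kappa . \tag{3}$$

*Step 3: no clip degenerates.* Let $M=\lceil\gamma^{-2}\rceil$. Solve the linear recursion for $H_c$. With probability $1-o(1)$, for all $c$ and all $t\le3M$,
$$\gamma H_c(t)=\gamma\sum_{i<t}(1-\gamma)^{t-1-i}m_c(p(i))+O\big((1-\gamma)^t+\gamma^{1/4}\big). \tag{4}$$
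Indeed, $\lambda=1+O(\gamma)$. By Azuma's inequality, replacing each $N_c$ by its conditional mean causes an error above $\gamma^{1/4}$ with probability at most $2\exp(-\gamma^{-1/2}/2)$ for each $c$ and $t$.

Call $c$ *regular* if for each $\eta>0$ there is $\kappa>0$ with the following property. For all small $\gamma$, with probability at least $1-\eta$, both $\gamma H_c\ge\kappa$ and $\min_{e\in E_c}p_e\ge\kappa$ hold throughout a given window of $M$ episodes. By stationarity and a union bound, the same then holds for windows of $3M$ episodes.

We show that every clip is regular, by induction on the depth of its shallowest occurrence in the tree. The clips on the path to this occurrence are regular by the induction hypothesis. So there is $\kappa>0$ such that $m_c\ge2\kappa$ throughout $[0,3M]$ with probability at least $1-\eta$. Let $\tau$ be the first time $t\ge M$ at which $\gamma H_c<\kappa$. By Eq. (4), $\Pr(\tau\le3M)\le2\eta$ for small $\gamma$.

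For $t\ge M$ put $u_t=\mathbb E[U_t\mathbf 1_{\tau>t}]$. Equation (3), the bound $\exp U\ge U^2/2$ and Jensen's inequality give
$$u_{t+1}\le u_t+\gamma^2\big(C-u_t^2/(24d)\big).$$
While $u_t^2\ge48dC$, the quantity $1/u_t$ grows by at least $\gamma^2/(48d)$ per step. Below this threshold, $u_t$ grows by at most $C\gamma^2$ per step. Hence $u_{2M}\le C'$ for a constant $C'$ independent of $\gamma$.

On the event $\tau>2M$, the process $U_{t\wedge\tau}+C\gamma^2(3M-t\wedge\tau)$ is a nonnegative supermartingale for $2M\le t\le3M$. By the maximal inequality, $U\le(C'+2C)/\eta$ throughout this window, except with probability $3\eta$. Since $p_e\ge\exp(-U)$, a union bound over $e\in E_c$ shows that $c$ is regular.

Two facts follow. First, every weak limit $\nu$ of the stationary laws of $p$ is carried by the interior of the policy space. Second, by Eq. (2) and Doob's inequality, the maximal displacement of $p$ during $\lceil\gamma^{-3/2}\rceil$ episodes tends to zero in probability. Equation (4) then yields
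$$\gamma H_c-m_c(p)\to0\quad\text{in probability}. \tag{5}$$

*Step 4: the limiting equation.* Use coordinates that omit one edge of each clip. For smooth $\psi$ with compact support in the interior, define
$$\mathcal L\psi=\sum_c\frac1{m_c}\Big(\frac12\sum_{e,e'\in E_c}Q_{ee'}\partial_e\partial_{e'}\psi+\sum_{e\in E_c}\big[1-d_cp_e+\beta(Q\nabla V)_e\big]\partial_e\psi\Big).$$
This function is bounded.

Now let $\tau$ be the first time at which some $\gamma H_c$ is below $\kappa$, where $\kappa$ is chosen so that $\Pr(\tau\le M)\le\eta$. Taylor's formula and Eqs. (2) and (5) give
$$\mathbb E\big[\psi(p(M\wedge\tau))-\psi(p(0))\big]=\gamma^2\sum_{t<M}\mathbb E\big[\mathbf 1_{\tau>t}\,\mathcal L\psi(p(t))\big]+o(1).$$
By stationarity, the left side has absolute value at most $2\eta\|\psi\|_\infty$. Removing the indicators changes the right side by at most $2\eta\|\mathcal L\psi\|_\infty$. Letting $\gamma\to0$ and then $\eta\to0$ shows that $\int\mathcal L\psi\,d\nu=0$.

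*Step 5: identification of the limit.* Let $\rho=\exp(2\beta V)\prod_ep_e$, and let $\tilde Q$ have the blocks $Q_c/m_c$. In our coordinates, both $\sum_{e'}\partial_{e'}Q_{ee'}$ and $(Q\nabla\ln\prod_{e'}p_{e'})_e$ equal $1-d_cp_e$. Because $m_c$ does not depend on $p_c$, it follows that
$$\mathcal L\psi=\frac1{2\rho}\,\mathrm{div}\big(\rho\,\tilde Q\nabla\psi\big).$$
This operator is elliptic with smooth coefficients in the interior. By elliptic regularity, $\nu=u\rho\,dp$ with $u\ge0$ smooth and $\mathcal Lu=0$.

Write $\Gamma(\psi)=\nabla\psi\cdot\tilde Q\nabla\psi$. For smooth compactly supported $\chi$, multiply $\mathcal Lu=0$ by $\rho\chi^2/(1+u)$, integrate by parts and apply Cauchy–Schwarz. This gives
$$\int\chi^2\,\Gamma(\ln(1+u))\,\rho\,dp\le4\int\Gamma(\chi)\,\rho\,dp .$$
Take $\chi=\zeta(W/j)$, where $W=-\sum_e\ln p_e$ and $\zeta$ is smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We have
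$$\Gamma(W)\le\sum_c\sum_{e\in E_c}\frac1{m_cp_e}.$$
A path to $c$ followed by $e$ uses distinct edges, so $m_cp_e\ge\mathrm{const}\cdot\prod_{e'}p_{e'}$. Thus $\Gamma(W)\rho$ is bounded, and $\int\Gamma(\chi)\rho\,dp=O(j^{-2})$. Letting $j\to\infty$ shows that $u$ is constant. Hence $\nu=G_\beta$.

*Step 6: the reward.* For $j\in\{1,2\}$, let $\mathcal D_j$ be the product over clips of the Dirichlet laws with all parameters equal to $j$. Let $p^*$ be an optimal policy, and put $t=1/(D\beta)$.

The image of the policy space under $p\mapsto(1-t)p^*+tp$ has $\mathcal D_j$-measure at least $t^{j|E|}$. On this image, $V\ge(1-t)^DV^*\ge V^*-1/\beta$. The function $b\mapsto\ln\int\exp(bV)\,d\mathcal D_j$ is convex and vanishes at $0$. Therefore
$$\frac{\int V\exp(j\beta V)\,d\mathcal D_j}{\int\exp(j\beta V)\,d\mathcal D_j}\ \ge\ \frac1{j\beta}\ln\int\exp(j\beta V)\,d\mathcal D_j\ \ge\ V^*-\varepsilon_\beta . \tag{6}$$
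The case $j=2$ gives $\int V\,dG_\beta\ge V^*-\varepsilon_\beta$.

For a Feller chain on a compact metric space, almost surely every limit point of the empirical measures is stationary. Also, the differences between the rewards and their conditional means $V(p(t))$ are bounded martingale differences. These two facts give the last claim. ∎

### An example: the neverending-color scenario

In the scenario of Ref. [2], one of $K$ categories is a color that never repeats, and there are $n$ actions. We let the remaining categories $x$ have any distribution of full support on finite alphabets of size at least two. The reward probability $r(x,a)$ may be arbitrary.

After an almost surely finite time, all wildcard clips that leave the color unspecified exist. There are at least $3^{K-1}$ of them. Every percept clip is new, so the first hop is a uniform chance move to one of the $n$ actions or one of the $2^{K-1}$ matching wildcard clips. The network is acyclic, and Theorem 1 applies.

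For a set $S$ of finite categories, let $B_S=\mathbb E\max_a\mathbb E[r(x,a)\mid x_S]$. Let $\bar r$ be the mean reward of a uniformly random action. Then
$$V^*=\frac{n\bar r+\sum_SB_S}{n+2^{K-1}} . \tag{7}$$
Indeed, once the walk has reached the clip that fixes $x_S$, its continuation is independent of the rest of $x$. It can therefore earn at most $B_S$, and the direct edges to actions attain this value.

In the task of following a uniformly random arrow, independent of the other categories, $B_S$ equals $1$ for half of the sets and $1/n$ for the others. Equation (7) then reduces to the asymptotic reward computed in Ref. [2], which is below $(1+1/n)/2$.

A similar ceiling holds much more widely. Suppose that the categories are independent, and that exactly one action $a^*(x)$ is rewarded, with $a^*(x)$ uniformly distributed. The best guesses from $x_S$ and from $x_{S^c}$ are independent; call their laws $u$ and $v$. By inclusion–exclusion and Cauchy–Schwarz,
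$$B_S+B_{S^c}\le1+\sum_a\min\{1/n,\,u_av_a\}\le1+n^{-1/2}\sum_a\sqrt{u_av_a}\le1+n^{-1/2}.$$
Hence $V^*\le(1+n^{-1/2})/2$ for every such task, when each decision uses a single walk. The cause is the first hop, which is never trained. The network that we construct below trains it.

### Forgetting by deletion

Damping never returns a reinforced weight exactly to its initial value, so it frees no memory. We now replace it by a discrete process with the same mean effect. From here on a clip may be excited several times per episode, and edges have arbitrary initial weights $\alpha_e>0$.

Episodes occur at the times of a Poisson process of rate one, so that time equals the expected number of episodes. The memory is initially empty, and the agent follows three rules.

1. Each traversal of an edge immediately adds $1$ to its weight.
2. A rewarded episode is stored. The additions made by an unrewarded episode are undone when it ends.
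3. Each stored episode is deleted independently at rate $\gamma\in(0,1]$, and its additions are then undone.

The memory is a multiset $\omega$ of rewarded leaves, and
$$h_e=\alpha_e+\sum_z\omega(z)N_e(z).$$
Deletion lowers $h_e$ at the mean rate $\gamma(h_e-\alpha_e)$, as in Eq. (1). Below, sums and products over $z$ run over rewarded leaves.

Let $\mathcal D_h$ be the product of the Dirichlet laws with parameters $(h_e)_{e\in E_c}$. By the usual formula for Pólya urns, an episode begun with weights $h$ ends at $z$ with probability $\int P_p(z)\,\mathcal D_h(dp)$. The agent thus behaves as if it drew $p$ from $\mathcal D_h$ and then followed it. We call such a sample its *effective policy*.

**Theorem 2.** *For every finite tree, the memory is a reversible, positive recurrent Markov chain. In equilibrium the effective policy has the law*
$$\Pi(dp)=\Xi^{-1}\exp\big(V(p)/\gamma\big)\,\mathcal D_\alpha(dp),$$
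*where $\Xi$ is the normalizing constant. The long-run average reward is $\int V\,d\Pi$. If all $\alpha_e=1$, this is at least $V^*-\varepsilon_{1/\gamma}$.*

*Proof.* Put $I(\omega)=\int\prod_zP_p(z)^{\omega(z)}\,\mathcal D_\alpha(dp)$. The measure under this integral, once normalized, is $\mathcal D_{h(\omega)}$. So $z$ is added to the memory at the rate
$$J(\omega,z)=I(\omega+z)/I(\omega).$$
Define
$$\pi(\omega)=\frac{I(\omega)}{\Xi\,\prod_z\gamma^{\omega(z)}\omega(z)!}.$$
Summing the exponential series shows that $\pi$ is a probability distribution. It satisfies detailed balance,
$$\pi(\omega)J(\omega,z)=\pi(\omega+z)\,\gamma\,(\omega(z)+1).$$
The chain is irreducible and does not explode, so it is positive recurrent.

Let $\mathrm{Poi}_p$ be the law under which the $\omega(z)$ are independent Poisson variables with means $P_p(z)/\gamma$. Then
$$\pi(\omega)\,\mathcal D_{h(\omega)}(dp)=\Pi(dp)\,\mathrm{Poi}_p(\omega). \tag{8}$$
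This gives the law of the effective policy, and the ergodic theorem gives the average reward. The last claim is Eq. (6) with $j=1$. ∎

### Analytical analysis: learning time

Reaching global equilibrium may take very long. We now show that individual advantageous edges are exploited quickly.

For $e\in E_c$, define the *advantage* $A_e(p)$ as the derivative of $V$ at $t=0$ when $p_c$ is replaced by $(1-t)p_c+t\delta_e$. Let $\Pr_t$ be the law of the effective policy at time $t$.

**Theorem 3.** *Consider the agent that forgets by deletion, on any finite tree. Suppose that clip $c$ is excited at most $L$ times per episode, and put $\bar\alpha=\max\{1,\sum_{e'\in E_c}\alpha_{e'}\}$. Let $e\in E_c$ have $\alpha_e\le1$. Then for all $\sigma\in(0,1]$ and $T>0$,*
$$\frac1T\int_0^T{\Pr}_t\big(A_e\ge\sigma\big)\,dt\ \le\ \frac{C}{\alpha_e}\left[\frac{L^2\bar\alpha}{\sigma}\exp\Big(-\frac{\sigma^2}{16L^2\bar\alpha\,\gamma}\Big)+\frac{L}{\gamma^3T}\right],$$
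*where $C$ is an absolute constant.*

The numbers of clips and edges do not appear in this bound. An edge of very small initial weight costs a factor $1/\alpha_e$ in time, but only a factor $\ln(1/\alpha_e)$ in the memory size $1/\gamma$.

*Proof.* *Step 1: total dissipation.* Let $f_t$ be the density of the memory at time $t$ with respect to $\pi$. By reversibility,
$$0\le f_t\le1/\pi(\emptyset)=\Xi\le\exp(1/\gamma).$$
Write $g_t=\sqrt{f_t}$ and $\nabla_zg(\omega)=g(\omega+z)-g(\omega)$. For $\eta>0$, detailed balance and the inequality $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$ give
$$\frac d{dt}\sum_\omega\pi\,(f_t+\eta)\ln(f_t+\eta)\le-4\sum_{\omega,z}\pi J\,\big(\nabla_z\sqrt{f_t+\eta}\big)^2 .$$
Termwise differentiation is allowed because $f_t$ is bounded and the total jump rate has finite mean under $\pi$.

The entropy on the left is nonnegative, and its initial value tends to $\ln\Xi$ as $\eta\to0$. Integrating and applying Fatou's lemma, we obtain
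$$\int_0^\infty\sum_{\omega,z}\pi J\,(\nabla_zg_t)^2\,dt\le\frac1{4\gamma}. \tag{9}$$

*Step 2: passage to policies.* Fix $t$. With $\mathbb E_p$ denoting expectation under $\mathrm{Poi}_p$, define
$$F(p)=\mathbb E_p\,g^2,\qquad\mathcal E(p)=\sum_zP_p(z)\,\mathbb E_p(\nabla_zg)^2 .$$
By Eq. (8), $F$ is the density of $\Pr_t$ with respect to $\Pi$, and $\int\mathcal E\,d\Pi$ is the integrand of Eq. (9).

Put $y=p_e=1-\exp(-\theta)$. We vary $\theta$ while keeping fixed the policy at all other clips and the ratios between the other edges of $c$. A dot denotes $d/d\theta$. Then $\dot V=A_e$, and
$$\dot P_p(z)/P_p(z)=N_e(z)/y-N_c(z)\ge-L .$$
Under $P_p$, the variable $N_e/y-N_c$ is a sum of at most $L$ martingale increments, each of conditional variance at most $1/y$. Hence $\sum_z\dot P_p(z)^2/P_p(z)\le L/y$.

Differentiating with respect to the Poisson means and using Cauchy–Schwarz,
$$\dot F=\frac1\gamma\sum_z\dot P_p(z)\,\mathbb E_p\big[2g\nabla_zg+(\nabla_zg)^2\big]\ \ge\ -\frac2\gamma\sqrt{\frac{LF\mathcal E}{y}}-\frac{L\mathcal E}\gamma\ \ge\ -F-\frac{2L\mathcal E}{\gamma^2y}.$$
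Consequently, for $0<\theta\le\theta'\le\theta+1$,
$$F(\theta)\le3F(\theta')+\frac{6L}{\gamma^2}\int_\theta^{\theta'}\frac{\mathcal E}{y}. \tag{10}$$

*Step 3: an advantage persists.* Increasing $\theta$ by $u$ amounts to forcing each visit to $c$ along $e$, independently with probability $v=1-\exp(-u)$. The resulting value of $V$ is the mean of a $[0,1]$-valued function of $L$ coins of bias $v$. Its first two derivatives in $v$ are therefore bounded by $L$ and $2L(L-1)$, which gives $|\ddot V|\le2L^2$.

Put $\delta=\sigma/(4L^2\bar\alpha)$, and suppose that $\dot V(\theta)\ge\sigma$. Then $V$ increases on $[\theta,\theta+\delta]$, and it exceeds $V(\theta)$ by at least $\sigma\delta/4$ on the second half of this interval. Average Eq. (10) over $\theta'$ in that half. With $B=\exp(V/\gamma)$, we get
$$F(\theta)B(\theta)\le\frac6\delta\exp\Big(-\frac{\sigma\delta}{4\gamma}\Big)\int_\theta^{\theta+\delta}FB+\frac{6L}{\gamma^2}\int_\theta^{\theta+\delta}\frac{\mathcal EB}{y}. \tag{11}$$

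*Step 4: integration.* Under $\mathcal D_\alpha$, the variable $\theta$ is independent of the quantities kept fixed. Its density is
$$\varphi(\theta)\propto y^{\alpha_e-1}\exp(-\alpha'\theta),$$
where $\alpha'\le\bar\alpha$ is the total initial weight of the other edges of $c$. We claim that
$$\int_{(\theta'-\delta)^+}^{\theta'}\varphi\ \le\ \frac{21}{\alpha_e}\,y(\theta')\,\varphi(\theta'). \tag{12}$$
On this interval the exponential factor varies by a ratio of at most $\exp(1)$. It remains to bound the integral of $y^{\alpha_e-1}$.

- If $\theta'\le2$, then $d\theta\le\exp(2)\,dy$, so the integral is at most $\exp(2)\,y(\theta')^{\alpha_e}/\alpha_e$.
- If $\theta'>2$, then $y\ge1/2$ throughout, so the integral is at most $2\delta\le y(\theta')^{\alpha_e}$.

Since $\exp(3)<21$, this proves Eq. (12).

Multiply Eq. (11) by $\varphi(\theta)/\Xi$ and integrate over the set where $\dot V\ge\sigma$. Exchange the order of integration, apply Eq. (12), and integrate over the remaining coordinates. The factor $y$ in Eq. (12) cancels the factor $1/y$ in Eq. (11). As $\int F\,d\Pi=1$, we obtain
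$${\Pr}_t(A_e\ge\sigma)\le\frac{126}{\alpha_e}\Big[\frac1\delta\exp\Big(-\frac{\sigma\delta}{4\gamma}\Big)+\frac L{\gamma^2}\int\mathcal E\,d\Pi\Big].$$
Averaging over $t$ and using Eq. (9) completes the proof. ∎

### Generalization over many categories

Let the percepts $x$ be i.i.d. from an arbitrary distribution, with $K\ge2$ categories of at most $q$ values each. Further categories, such as a neverending color, may be present and are always left unspecified. There are $n\ge2$ actions, and action $a$ is rewarded with probability $r(x,a)$. Put
$$r^*(x)=\max_ar(x,a),\qquad V_{\rm opt}=\mathbb E\,r^*(x).$$

A *rule* is a wildcard clip together with an action, such as (red, #) → stop. We say that the task is *described by $s$ rules of length at most $k$* if there are $s$ rules with the following properties:

- each rule fixes at most $k$ categories;
- every percept matches at least one of the rules;
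- the action of each rule is optimal at every percept that the rule matches.

The rules may overlap, and different rules may involve different categories.

Our network has one central clip, with an edge to every possible rule. Each percept excites this clip, and the walk hops to a rule. If the rule matches the percept, its action is performed. Otherwise the walk returns to the central clip and hops again. After $L$ failed hops the agent acts arbitrarily and treats the episode as unrewarded. Learning follows rules 1–3 above. In particular, a rewarded episode reinforces every traversed edge, including those that led to rules that did not match.

The initial weight of a rule is its probability under the following experiment. Choose the action uniformly. Then fix each category independently with probability $1/K$, to a uniformly chosen value. These weights sum to one. Since $(1-1/K)^K\ge1/4$, every rule of length at most $k$ has initial weight at least
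$$\alpha_*=\frac1{4n(Kq)^k}.$$

This exponentially large network is never built. If $H$ is the total weight at the central clip, a hop creates a rule by the above experiment with probability $1/H$. Otherwise it repeats a uniformly chosen traversal from the stored episodes or the current one. A wildcard clip therefore needs to exist only while some remembered episode contains it. Clip creation and clip deletion both follow from the learning rule.

**Theorem 4.** *Suppose that the task is described by $s$ rules of length at most $k$, and let $\varepsilon\in(0,1)$. For a sufficiently large absolute constant $C$, set*
$$L=8s\,\big\lceil2\ln(8s/\varepsilon)\big\rceil^2,\qquad\frac1\gamma=C\Big(\frac{sL}\varepsilon\Big)^2\ln\frac{sL}{\varepsilon\alpha_*}.$$
*Then the expected reward per unit time over $[0,T]$ is at least $V_{\rm opt}-\varepsilon$ whenever*
$$T\ge\frac{CsL}{\varepsilon\alpha_*\gamma^3}.$$
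*At every time, the expected number of stored wildcard clips is at most $L/\gamma$.*

In other words, with $\Lambda=k\ln(Kq)+\ln n$, the agent uses $\mathrm{poly}(s/\varepsilon)\,\Lambda$ clips and learns in time $\mathrm{poly}(s/\varepsilon)\,n(Kq)^k\Lambda^3$.

*Proof.* The expected number of stored episodes is at most $1/\gamma$, and each contains at most $L$ rules. This proves the bound on the number of clips.

Let $e_1,\dots,e_s$ be the edges to the rules that describe the task. We show that for every policy,
$$\sum_{j=1}^sA_{e_j}(p)\ \ge\ V_{\rm opt}-V(p)-\frac\varepsilon4 . \tag{13}$$

Fix a percept $x$. Let $m$ be the probability that one hop reaches a matching rule. Let $w\le mr^*(x)$ be the probability that it does so and that the action is rewarded. With $i$ hops left, the expected reward is
$$v_i=w\sum_{l=0}^{i-1}(1-m)^l .$$
The loss at $x$ is therefore
$$\Delta=r^*(x)-v_L\ge r^*(x)(1-m)^L .$$

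The contribution of $x$ to $A_{e_j}$ is a sum over $i=1,\dots,L$. Its $i$th term is the probability $(1-m)^{i-1}$ of making an $i$th hop, times the gain from forcing that hop along $e_j$.

- If rule $j$ matches $x$, the gain is $r^*(x)-v_{L-i+1}\ge\Delta$.
- If it does not, the gain is $v_{L-i}-v_{L-i+1}=-w(1-m)^{L-i}$.

At least one of the $s$ rules matches. So $x$ contributes to the left side of Eq. (13) at least
$$\Delta\sum_{i=0}^{L-1}(1-m)^i\;-\;sLm\,r^*(x)(1-m)^{L-1}. \tag{14}$$

Write $\ell=\lceil2\ln(8s/\varepsilon)\rceil$, so that $L=8s\ell^2$. There are two cases.

- If $m\le\ell/L$, the sum in Eq. (14) is at least $(1-\exp(-\ell))L/\ell\ge4s\ell$. The subtracted term is at most $s\ell\Delta/(1-m)\le2s\ell\Delta$.
- If $m>\ell/L$, the sum is at least $1$. The subtracted term is at most $s\ell\exp(1-\ell)\le2s\exp(-\ell/2)\le\varepsilon/4$.

In both cases the expression (14) is at least $\Delta-\varepsilon/4$. Averaging over $x$ proves Eq. (13).

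Put $\sigma=\varepsilon/(4s)$. By Eq. (13), a policy with $A_{e_j}<\sigma$ for all $j$ loses at most $\varepsilon/2$. The expected loss at time $t$ is thus at most
$$\frac\varepsilon2+\sum_{j=1}^s{\Pr}_t(A_{e_j}\ge\sigma).$$
Apply Theorem 3 with $\bar\alpha=1$ and $\alpha_{e_j}\ge\alpha_*$. Our choice of $\gamma$ makes the first term of its bound at most $\varepsilon/(4s)$, and our choice of $T$ does the same for the second. The time-averaged loss is therefore at most $\varepsilon$. ∎

The arrow task of Ref. [2] has $s=n$ and $k=1$. For fixed $n$, $q$ and $\varepsilon$, the agent earns $1-\varepsilon$ with $O(\log K)$ clips after $O(K\log^3K)$ episodes. The original network grows to at least $3^{K-1}$ clips and, without majority voting, earns less than $(1+1/n)/2$.

### The dependence on the number of categories

Fix $s,k,n,q$ and $\varepsilon$. Over polynomially many episodes, with high probability, the agent never stores more than $O(\log K)$ episodes and never creates a rule longer than $O(\log K)$. Its memory then fits into $\mathrm{polylog}(K)$ bits.

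With so little memory, the learning time $\tilde O(K^k)$ is optimal up to logarithmic factors. The argument is the information-theoretic method of Shamir [14], combined with hypercontractivity. We include it for completeness.

Let $x$ be uniform on $\{\pm1\}^K$, and let $S$ be a uniformly random set of $k$ categories. The rewarded action $y\in\{\pm1\}$ equals $\prod_{i\in S}x_i$ with probability $3/4$. This task is described by $2^k$ rules of length $k$, and $V_{\rm opt}=3/4$.

**Proposition 5.** *In this task, any classical agent that carries at most $b\ge1$ bits between episodes has expected reward at most*
$$\frac12+\sqrt{T(2b)^k\Big/\binom Kk}$$
*in episode $T$.*

*Proof.* Fix the agent's random choices, and reveal $y$ after each episode. Let $\mathbb P_S$ be the law of the task, and let $\mathbb P_0$ be the law under which $y$ is an independent fair coin.

Given the current memory, the next memory state partitions the pairs $(x,y)$ into at most $2^b$ cells. Let cell $i$ have $\mathbb P_0$-probability $a_i$, and put $g_i(x)=\mathbb E_0[y\,\mathbf 1_i\mid x]$. Its probability under $\mathbb P_S$ is $a_i+\hat g_i(S)/2\ge a_i/2$, where the hat denotes a Fourier coefficient. The $\chi^2$ bound then shows that the relative entropy of the next state under $\mathbb P_0$, with respect to $\mathbb P_S$, is at most $\sum_i\hat g_i(S)^2/(2a_i)$.

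Hypercontractivity [15, Ch. 9] states that $\sum_{|S|=k}\hat g(S)^2\le(u-1)^k\|g\|_{u/(u-1)}^2$ for $u\ge2$. Take $u=2b$. Since $|g_i|\le1$ and $\mathbb E|g_i|\le a_i$, the relative entropies sum over $S$ to at most
$$\tfrac12(2b)^k\sum_ia_i^{1-1/b}\le(2b)^k .$$
By the chain rule and Pinsker's inequality, the two laws of the memory before episode $T$ differ in total variation by at most $\big(T(2b)^k/(2\binom Kk)\big)^{1/2}$, on average over $S$.

For a given memory state the action is a function $a(x)$, with expected reward $\frac12+\frac14\hat a(S)$. Under $\mathbb P_0$ the memory is independent of $S$, and Parseval's identity bounds the mean of $|\hat a(S)|$ by $\binom Kk^{-1/2}$. Adding the two contributions proves the claim. ∎

## Discussion

Forgetting was introduced into PS so that agents could follow changing environments. The results above show that it also matters in a fixed environment. In the regime of Theorem 1, the ordinary damped update performs a global search over policies, however the clips are shared between percepts. Forgetting by deletion gives a Gibbs law exactly and keeps the memory small.

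For tasks described by a few rules, Theorem 4 answers the question about combinatorial space raised in Ref. [2]. Every wildcard clip remains available to the agent, yet the number stored is polynomial even when the rules have length $K$. The exponential cost of a large space of abstractions is paid only in time, and only through the length of the rules that the task needs.

The results have limits. Theorem 1 requires the shifted reward and gives no bound on the learning time. We do not claim that deterministic damping finds the global optimum with unshifted rewards. The agent of Theorem 4 differs from that of Ref. [2] in its wiring and in how it forgets, and it creates wildcard clips by sampling instead of by comparing percepts. It needs upper bounds on $s$ and $k$, and we have not optimized the polynomials in $s/\varepsilon$. All of our theorems assume a task that does not change.

Two questions seem natural. The first is whether the learning time remains polynomial when a few rules only approximate the optimal behavior. The second concerns quantum agents. The memory of Theorem 2 evolves as a reversible Markov chain, the setting in which quantum walks are best understood, so one may ask whether they can accelerate the learning process itself as well as the deliberation within an episode.
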